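\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\softO}{\widetilde O}
\newcommand{\hv}{\widehat v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Simpler Approximation Scheme for\\ Continuous Colonel Blotto Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous Colonel Blotto game, two players spread divisible budgets over $n$ battlefields, each battlefield goes to the larger bid, and ties are split equally.
For arbitrary rational budgets and rational battlefield values common to both players, Bichler and Ghosh recently gave a deterministic fully polynomial-time scheme for computing an additive $\varepsilon$-Nash equilibrium.
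We give a short, self-contained proof of their theorem that meets all of its bounds on time, space and sampling, and improves several of them.
The algorithm solves one discrete game with slightly altered budgets.
It then repairs one player's strategy by rounding some bids and adding noise to the others.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Colonel Blotto game goes back to Borel~\cite{Bor21}.
Two players simultaneously divide a resource among several battlefields, and each collects the values of the battlefields where it outbids the other.
We consider the version in which the resource is divisible, the budgets and the values are arbitrary, and the players agree on the value of every battlefield.

Bichler and Ghosh~\cite[Theorem~5.1]{BG26a} gave the first fully polynomial-time approximation scheme (FPTAS) for equilibria of this game, and theirs is the only proof we know of.
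It is long, largely because payoffs jump at ties.
It establishes a minimax equality for the discontinuous game and uses determinant bounds to obtain finite sets of candidate bids and responses.
It then runs a learning algorithm with four families of weights, once for each player.
Finally, it moves the result to the true budgets by following a vertex of a parametric linear program with exponentially many constraints.

It would be easier to solve the game on a uniform grid.
This fails as it stands: an exact equilibrium on an arbitrarily fine grid can have regret $1/12$ in the continuous game~\cite[Proposition~5.2]{BG26a}.
Bichler and Ghosh remark that some modification of a grid equilibrium might still work.
We give such a modification, for an exponentially fine grid and slightly altered budgets, and derive their theorem from it.

\subsection{Our results}
\label{sec:results}

Let the budgets be $1$ and $b\in(0,1]$, and let the $n$ common values be positive and sum to one.
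These numbers and the additive error $\varepsilon\in(0,1)$ are rational.
Write $L_0$ for the encoding length of the game, $L$ for that of the game together with $\varepsilon$, and $n_*=\min\{n,1/\varepsilon\}$.

\paragraph{The approximation scheme.}
Theorem~\ref{thm:main} gives a deterministic algorithm for an $\varepsilon$-Nash equilibrium, with the following bounds.
\begin{center}
\begin{tabular}{lll}
\toprule
 & \cite[Theorem~5.1]{BG26a} & Theorem~\ref{thm:main}\\
\midrule
Real-RAM operations & $\softO(n+n_*^2/\varepsilon^5)$ & the same\\
Bit operations & $\softO(L+n_*^3/\varepsilon^6)$ & $\softO(L+n_*^2/\varepsilon^6)$\\
Working bits & $\softO(L+n_*^3/\varepsilon^4)$ & $\softO(L+n_*/\varepsilon^4)$\\
Description length & $\softO(L+n+n_*^2/\varepsilon^3)$ & $\softO(n+n_*/\varepsilon^3)$\\
Real-RAM operations per draw & $O(n+\log(1/\varepsilon))$ & the same\\
Bit operations per draw & $\softO(n(L_0+n_*/\varepsilon))$ & $\softO(n/\varepsilon)$\\
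Random bits per draw & $O(\log(n/\varepsilon))$ & $O(\log(2/\varepsilon))$\\
\bottomrule
\end{tabular}
\end{center}
For $b=1$, the last two bounds of \cite{BG26a} hold in expectation, while ours hold on every draw.
Their separate result on exact equilibria when $\max_i v_i\le b/2$ is neither used nor reproved here.

\paragraph{What makes the proof shorter.}
The main new ingredient is a repair lemma (Lemma~\ref{lem:repair}).
When both budgets are integers, it turns a strategy that overspends by a tiny amount into a feasible one that is almost as good.
This lemma takes the place of the minimax equality, the candidate and response sets, and the parametric linear program.
It also lets the learning algorithm ignore ties.
That algorithm is run once and has two families of weights, with no epochs, quantile summaries or floating-point analysis.
Battlefields of small value are merged, and bids on them are split proportionally.
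Beyond elementary facts, the proof uses only the standard error bound for continued fractions.

\subsection{Further related work}
\label{sec:related}

Explicit equilibria are known for two battlefields~\cite{GW50} and for equal values~\cite{Rob06}.
The algorithm of \cite{PRG24} applies when the equilibrium marginals of the General Lotto relaxation can be coupled within the budgets.
For the discrete game, there are exact algorithms that are polynomial in the budgets~\cite{Ahm19,Beh17} and a randomized approximation algorithm that is polylogarithmic in them~\cite{Bea23}.

We keep several ideas of \cite{BG26a}: reducing to $O(1/\varepsilon)$ battlefields, replacing $b$ by a nearby rational, guiding knapsack computations by marginals that ignore the budget, and compressing the output to quantiles.
Our Lemma~\ref{lem:ties} is a deterministic variant of the perturbation in the proof of their Lemma~5.3.

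Our learning rule is a multiplicative-weights form of the method of Cox, Juditsky and Nemirovski for bilinear games with best-response oracles~\cite[Section~2.5]{CJN15}; see also \cite{JN13}.
The regret bound~\cite{AHK12} and the profit scaling for knapsack~\cite{IK75} are standard.
Weights on large domains have been stored in lazily updated or adaptively refined trees before~\cite{CK17,Gog26}, including in \cite{BG26a}.
Our merging lemma rests on the fact that a vertex of the multiple-choice knapsack relaxation has at most one fractional class~\cite{SZ79}.
Bichler and Ghosh use this fact to bound deviations on light battlefields in discrete games~\cite[Section~3.2]{BG26b}.
The noise in the repair is a discrete version of the classical constant-sum coupling of uniform variables~\cite{GR81}, and similar arrays occur in \cite{Har08}.
We prove what we need from each of these sources.

\section{Model and preliminaries}
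\label{sec:prelim}

Battlefield $i\in[n]$ is worth $v_i>0$ to both players, and $\sum_i v_i=1$.
Let $\X(c)=\{x\in\R^n_{\ge0}:\sum_i x_i\le c\}$.
Player $A$ chooses an allocation in $\X(1)$ and player $B$ one in $\X(b)$.
A player who uses $y$ against $x$ earns $\sum_i v_i h(y_i,x_i)$, where $h(s,t)$ is $1$, $1/2$ or $0$ according as $s>t$, $s=t$ or $s<t$.
Multiplying all bids by one positive number changes no payoff.

\paragraph{Nash equilibrium.}
A strategy is a distribution on a player's allocations.
A player's regret is the supremum of what it can gain by deviating, and a pair of strategies is an $\varepsilon$-Nash equilibrium if neither regret exceeds $\varepsilon$.
Let
\[
    U(\mu;c)=\sup_{y\in\X(c)}\ \sum_i v_i\,\E_{X\sim\mu}\,h(y_i,X_i).
\]
We write $U_v$ when the values need to be named.
The two payoffs add up to one, so the two nonnegative regrets at $(\mu_A,\mu_B)$ add up to
\begin{equation}
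    U(\mu_A;b)+U(\mu_B;1)-1.
    \label{eq:gap}
\end{equation}
It therefore suffices to bound \eqref{eq:gap} by $\varepsilon$.

\subsection{Marginal distributions and ties}
\label{sec:ties}

For most of the proof we award all ties to the deviating player.
Define
\[
    F_\mu(y)=\sum_i v_i\,\Prob_{X\sim\mu}(X_i\le y_i),
    \qquad
    W(\mu;c)=\sup_{y\in\X(c)}F_\mu(y),
\]
so that $U(\mu;c)\le W(\mu;c)$.
For $c>0$, let $W(\mu;c^-)$ be the supremum of $F_\mu(y)$ over $y\ge0$ with $\sum_i y_i<c$.
For the richer player, winning all ties makes up for not being allowed to spend the whole budget.

\begin{lemma}
\label{lem:ties}
Let $\mu$ be finitely supported on $\X(a)$, and let $c>0$.
If $a<c$, or if $a=c$ and $\max_i v_i\le1/2$, then $U(\mu;c)\le W(\mu;c^-)$.
\end{lemma}

\begin{proof}
Only deviations $y$ with $\sum_i y_i=c$ need an argument.
Put $\tau_i=v_i\Prob(X_i=y_i)$, so that $y$ earns $F_\mu(y)-\frac12\sum_i\tau_i$.
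Among the indices with $y_k>0$, choose $k$ with the least $\tau_k$.
Lowering $y_k$ slightly shows that $W(\mu;c^-)\ge F_\mu(y)-\tau_k$.
It remains to check that $\tau_k\le\sum_{i\ne k}\tau_i$.

This follows from the choice of $k$ if $y$ has two positive coordinates.
Otherwise $y_k=c$ and the other coordinates are zero.
Let $\theta=\Prob(X_k=c)$, so that $\tau_k=v_k\theta$.
If $a<c$, then $\theta=0$.
If $a=c$, then $X_k=c$ forces all other bids of $X$ to be zero, and so $\sum_{i\ne k}\tau_i\ge(1-v_k)\theta\ge\tau_k$.
\end{proof}

\subsection{Models of computation}
\label{sec:models}

We use the two models of \cite{BG26a}, both with indexed memory.
The real RAM performs exact arithmetic, comparisons and uniform draws from $[0,1]$ at unit cost.
It has no floor operation, so we find an $\ell$-bit integer part by binary search in $O(\ell)$ operations.
In the finite-bit model, randomness comes from fair coins, and an arithmetic operation or integer division on $\ell$-bit rationals costs $\softO(\ell)$.
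In both models the output is a description from which allocations can be sampled, and each sample must respect the budget.
The notation $\softO$ hides factors polylogarithmic in $n$ and $1/\varepsilon$, and also in $L$ where $L$ appears.

\section{Technical overview}
\label{sec:overview}

\paragraph{What a grid provides.}
On a grid with $m$ battlefields, a deviating player can turn all ties into wins by paying $m$ grid steps.
Solving the grid game therefore controls every continuous deviation that spends $m$ steps less than the budget.
Our solver runs in time polylogarithmic in the number of grid points, so this loss can be exponentially small.
It still cannot be ignored, because the value of the game jumps as $b$ varies.
With two equal battlefields, $A$ can win everything when $b<1/2$, whereas at $b=1/2$ player $B$ secures $1/4$ by putting its budget on a random battlefield.

\paragraph{Making the budgets almost integers.}
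We scale the game so that one budget is an integer and the other is within a tiny $\delta$ of an integer.
Then one player has a budget in $[a,a+\delta]$ and the other has a budget in $[c-\delta,c]$, for integers $a$ and $c$.
We solve the grid game with budgets $a+2\delta$ and $c-\delta$.
The second player's strategy can be used as it is.
The first player's strategy overspends, and is protected only against deviations costing at most $c-2\delta$.

\paragraph{Repairing one strategy.}
By the pigeonhole principle, there are scales $r\ll R$ such that almost all of the first player's bids are either within $r$ of an integer or at least $R$ away from the integers.
We round the former kind to integers.
If all bids of an allocation become integers, so does their sum, which is then at most $a$.
If exactly one bid does not, the sum is far from the integers and hence well below $a$.
If two or more do not, we add correlated noise to them whose sum is slightly negative, and this pays for the excess.

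The opponent gains little from the noise, because it could have obtained nearly the same effect by adding noise to its own bids.
The same three cases show that doing so saves the opponent enough to bring its deviation below $c-2\delta$, where the grid guarantee applies.

\section{A simpler approximation scheme}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Consider a two-player continuous Colonel Blotto game with common rational values, rational budget ratio $b\in(0,1]$ and equally split ties, and let $\varepsilon\in(0,1)$ be rational.
A deterministic algorithm computes descriptions of two strategies that form an $\varepsilon$-Nash equilibrium.
It takes $\softO(n+n_*^2/\varepsilon^5)$ real-RAM operations, or $\softO(L+n_*^2/\varepsilon^6)$ bit operations and $\softO(L+n_*/\varepsilon^4)$ working bits.
The descriptions occupy $\softO(n+n_*/\varepsilon^3)$ bits.

Every draw uses $O(\log(2/\varepsilon))$ random bits and returns a feasible rational allocation.
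It takes $O(n+\log(1/\varepsilon))$ real-RAM operations, or $\softO(n/\varepsilon)$ bit operations including output.
If $n=1$, the equilibrium is exact.
\end{theorem}

Let $K$ be the least power of two with $K\ge20/\varepsilon$, and set
\[
    \Gamma=8K^2,\qquad
    \delta=\Gamma^{-K-2},\qquad
    \Lambda=\log_2(4K/\delta^2)=O(K\log K).
\]
Let $T$ be the least power of two with $T\ge\Lambda K^2$, so that $T=\softO(K^3)$.
Sections~\ref{sec:merge}--\ref{sec:repair} give the three steps of the algorithm, and Section~\ref{sec:assembly} combines them.
The cost of the second step is counted in Appendix~\ref{app:cost}.

\subsection{Merging the light battlefields}
\label{sec:merge}

Put $w_i=\lceil nKv_i\rceil$ and $v'_i=w_i/\sum_l w_l$.
Since $\sum_l w_l\le nK+n$, we have $v_i\le(1+1/K)v'_i$.
Each battlefield with $v'_i\ge1/K$ forms a group by itself.
Scan the others in order, adding them to a current group and closing it once its total $v'$-value reaches $1/K$.
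Call the resulting nonempty groups $G_1,\dots,G_m$, and let $\hv_j=\sum_{i\in G_j}v'_i$.
At most one group has value below $1/K$, so $m\le\min\{n,K\}$.
Every group with two or more members has value below $2/K$.

The \emph{reduced game} has $m$ battlefields with values $\hv_j$.
We \emph{lift} an allocation $x$ of this game by bidding $x_jv'_i/\hv_j$ on each $i\in G_j$.
Lifting preserves the total bid.

\begin{lemma}
\label{lem:merge}
If $\mu'$ is the lift of a strategy $\mu$ of the reduced game, then $U_v(\mu';c)\le U_{\hv}(\mu;c)+3/K$ for every $c\ge0$.
\end{lemma}

\begin{proof}
Replacing $v$ by $v'$ lowers any payoff by at most $1/K$.
Fix a deviation $y\in\X(c)$ and put $s_i=y_i\hv_j/v'_i$ for $i\in G_j$.
Consider the linear program
\[
    \max\ \sum_j\hv_j\sum_{i\in G_j}\lambda_i\,\E_{X\sim\mu}\,h(s_i,X_j)
    \quad\text{subject to}\quad
    \lambda\ge0,\quad
    \sum_{i\in G_j}\lambda_i=1\ \ (j\in[m]),\quad
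    \sum_i\lambda_is_i\le c.
\]
The point $\lambda_i=v'_i/\hv_j$ is feasible, and its objective is the payoff of $y$ against $\mu'$ under the values $v'$.
An optimal vertex has at most $m+1$ positive entries, with at least one in each group.
So every group, with at most one exception, contains an index $i$ with $\lambda_i=1$.
Bid the corresponding $s_i$ on these groups and zero on the exceptional group.
This deviation in the reduced game costs at most $c$.
An exceptional group has at least two members, so the deviation earns at least the optimum minus $2/K$.
\end{proof}

In the next two subsections, $\X$, $F$ and $W$ refer to the reduced game.

\subsection{Computing strategies on a grid}
\label{sec:grid}

Here bids are measured in grid steps.

\begin{lemma}
\label{lem:grid}
Let $\alpha,\beta$ be integers with $m\le\alpha,\beta<2^\Lambda$.
A deterministic algorithm computes two lists of $T$ integer allocations, one in $\X(\alpha)$ and one in $\X(\beta)$, whose uniform distributions $P$ and $Q$ satisfy
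\[
    W(P;\beta-m)+W(Q;\alpha-m)\le1+12/K.
\]
Each list uses at most $K$ distinct bids on each battlefield.
The algorithm performs $\softO(m^2K^5)$ operations on numbers of $\softO(K)$ bits and stores $\softO(mK^4)$ bits.
\end{lemma}

\paragraph{Forecasts and cells.}
Let $I=\{0,\dots,2^\Lambda-1\}$.
For each battlefield $j$ we maintain two distributions $p_j$ and $q_j$ on $I$, initially uniform.
They serve as forecasts of the two players' bids and obey no budget constraint.
We drop the index $j$ when discussing one battlefield.

The \emph{dyadic intervals} are those obtained from $I$ by repeated halving, including $I$ itself.
The \emph{split} of $p$ at a dyadic interval $J$ with $|J|\ge2$ is the fraction of $p(J)$ that lies in the left half of $J$.
The splits determine $p$: each $p(u)$ is a product of $\Lambda$ factors, and each factor is a split or one minus a split.

Call a dyadic interval $J$ \emph{heavy} if $|J|\ge2$ and $p(J)+q(J)>1/K$.
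The maximal dyadic intervals that are not heavy partition $I$, and we call them \emph{cells}.
Let $p^-(u)$ be the $p$-mass of the cells to the left of the cell of $u$, and let $p^+(u)$ be $p^-(u)$ plus the $p$-mass of the cell of $u$.
Define $q^-$ and $q^+$ likewise, and write $\ip fp=\sum_u f(u)p(u)$.
Whenever $u,u+1\in I$,
\begin{equation}
    p^+(u)\le p^-(u+1)+1/K,
    \qquad
    q^+(u)\le q^-(u+1)+1/K,
    \label{eq:step}
\end{equation}
because the cell of $u$ is either $\{u\}$ or has mass at most $1/K$.
We also have
\begin{equation}
    \ip{p^+}{q}+\ip{q^+}{p}\ge1.
    \label{eq:sym}
\end{equation}
Indeed, for independent cells drawn from $p$ and from $q$, the two terms are the probabilities that the first is weakly to the left, and weakly to the right, of the second.

\paragraph{One iteration.}
The algorithm repeats the following steps $T$ times.
\begin{enumerate}
    \item Among the integer allocations in $\X(\alpha)$, find $x$ that maximizes $\sum_j\hv_jq_j^-(x_j)$ to within $1/K$.
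    Among those in $\X(\beta)$, find $y$ that maximizes $\sum_j\hv_jp_j^-(y_j)$ to within $1/K$.
    The objectives are constant on cells, so we take every bid to be the left endpoint of a cell.
    Append $x$ and $y$ to the two lists.
    \item On each battlefield, define the gains
    \[
        f_j(u)=\ind\{y_j\le u\}-q_j^+(u),
        \qquad
        g_j(u)=\ind\{x_j\le u\}-p_j^+(u).
    \]
    They lie in $[-1,1]$ and are constant on cells.
    Multiply $p_j(u)$ by $1+f_j(u)/K$ and $q_j(u)$ by $1+g_j(u)/K$, and normalize both distributions.
    \item Round every split toward $1/2$, to a multiple of $1/(4T)$.
\end{enumerate}
The third step only serves to keep the numbers short.

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
A superscript $t$ marks the quantities of iteration $t$.
Rounding a split does not reduce the smaller of the two shares, and it multiplies the larger by at least $1-1/(2T)\ge e^{-1/T}$.
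Hence, on every battlefield and for every $u\in I$,
\begin{equation}
    p^{t+1}(u)\ge e^{-\Lambda/T}\,\frac{1+f^t(u)/K}{1+\ip{f^t}{p^t}/K}\;p^t(u).
    \label{eq:update}
\end{equation}
Take logarithms, use $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, and sum over $t$.
Since $p^1(u)=2^{-\Lambda}$ and $p^{T+1}(u)\le1$, we obtain
\begin{equation}
    \frac1T\sum_{t=1}^T\bigl(f^t(u)-\ip{f^t}{p^t}\bigr)
    \le\frac{2K\Lambda}{T}+\frac1K\le\frac3K.
    \label{eq:regret}
\end{equation}
The same holds for $g$ and $q$.
In each iteration, $x_j$ and $y_j$ are left endpoints of cells, so \eqref{eq:sym} gives
\begin{equation}
\begin{aligned}
    \ip{f_j}{p_j}+\ip{g_j}{q_j}
    &=2-p_j^-(y_j)-q_j^-(x_j)-\ip{q_j^+}{p_j}-\ip{p_j^+}{q_j}\\
    &\le1-p_j^-(y_j)-q_j^-(x_j).
\end{aligned}
\label{eq:cancel}
\end{equation}

Let $P_0$ and $Q_0$ be uniform on the two lists, and let $\E_t$ denote the average over the iterations.
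Fix deviations $x'\in\X(\alpha-m)$ and $y'\in\X(\beta-m)$.
Rounding them down changes neither $F_{Q_0}(x')$ nor $F_{P_0}(y')$, so assume that they are integral.
Suppressing the superscript $t$, we have
\begin{align*}
    F_{P_0}(y')+F_{Q_0}(x')
    &=\E_t\sum_j\hv_j\bigl[g_j(y'_j)+f_j(x'_j)+p_j^+(y'_j)+q_j^+(x'_j)\bigr]\\
    &\le1+\frac6K+\E_t\sum_j\hv_j\bigl[p_j^+(y'_j)-p_j^-(y_j)+q_j^+(x'_j)-q_j^-(x_j)\bigr]\\
    &\le1+\frac8K+\E_t\sum_j\hv_j\bigl[p_j^-(y'_j+1)-p_j^-(y_j)+q_j^-(x'_j+1)-q_j^-(x_j)\bigr]\\
    &\le1+\frac{10}K.
\end{align*}
The first inequality uses \eqref{eq:regret} and \eqref{eq:cancel}, and the second uses \eqref{eq:step}.
The third follows from step~1, because $x'$ and $y'$ fit the budgets $\alpha$ and $\beta$ after one is added to every bid.

Finally, for each list and battlefield, sort the $T$ bids and cut them into $K$ equal blocks.
Lower each bid, in its own allocation, to the least bid of its block.
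All allocations stay feasible.
For any threshold $s$, at most one block contains both a bid at most $s$ and a bid above $s$, so the probability of bidding at most $s$ rises by at most $1/K$.
The resulting $P$ and $Q$ therefore satisfy the stated inequality.
Appendix~\ref{app:cost} proves the bounds on time and space.
\end{proof}

\subsection{Repairing a strategy that overspends}
\label{sec:repair}

Write $\|s\|$ for the distance from $s$ to the nearest integer, and let $\Omega=\{-K,\dots,K-1\}$.

\paragraph{Noise with a negative sum.}
For every $k\ge2$ there are permutations $\pi_1,\dots,\pi_k$ of $\Omega$ with $\sum_l\pi_l(\omega)\le-1$ for all $\omega\in\Omega$.
For $k=2$, take $(\omega,-1-\omega)$.
For $k=3$, take
\[
    (\omega,\ \omega+K,\ -K-1-2\omega)\quad\text{if }\omega<0,
    \qquad
    (\omega,\ \omega-K,\ K-2-2\omega)\quad\text{if }\omega\ge0.
\]
The sums are $-1$ and $-2$.
The last coordinate runs through the odd elements of $\Omega$ in the first case and the even elements in the second.
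For larger $k$, concatenate pairs and at most one triple.
For $k=1$, let $\pi_1$ be the identity.

To \emph{shake} a vector with step $d$, let $k$ be the number of its noninteger coordinates, draw $\omega$ uniformly from $\Omega$, and add $d\pi_l(\omega)$ to the $l$-th of these coordinates.
Whatever $k$ is, each of them receives noise that is uniform on $d\Omega$.
Integer coordinates do not move.

\begin{lemma}
\label{lem:shake}
Let $0<d<1$, let $c$ be an integer, and let $z\ge0$ be a vector whose noninteger coordinates satisfy $\|z_j\|\ge2Kd$.
Shaking $z$ with step $d$ keeps every noninteger coordinate strictly between the same two consecutive integers.
Moreover, for every $\omega$:
\begin{enumerate}
    \item[(i)] if $\sum_jz_j\le c+d$, the shaken vector lies in $\X(c)$;
    \item[(ii)] if $\sum_jz_j<c$, the shaken vector lies in $\X(c-d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
No coordinate moves by more than $Kd$, which gives the first assertion and nonnegativity.
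If $k\ge2$, the sum drops by at least $d$.
If $k=0$, the sum is an integer, so it is at most $c$ in (i) and at most $c-1$ in (ii).
If $k=1$, the sum is at distance at least $2Kd$ from $c$.
Under either hypothesis it is then at most $c-2Kd$, and after shaking it is at most $c-Kd$.
\end{proof}

\paragraph{The repair.}
Let $P$ be a finitely supported strategy and $X\sim P$.
The $K$ intervals $(r,\Gamma r)$ with $r\in\{\Gamma^{-2},\dots,\Gamma^{-K-1}\}$ are disjoint.
We can therefore choose one of these values of $r$ with
\begin{equation}
    \sum_j\hv_j\,\Prob\bigl(r<\|X_j\|<\Gamma r\bigr)\le1/K.
    \label{eq:annulus}
\end{equation}
Put $d=2Kr$.
Since $m\le K$ and $2\delta\le r$, we have
\begin{equation}
    mr+2\delta\le d,
    \qquad
    4Kd=\Gamma r<1/2.
    \label{eq:scales}
\end{equation}
Call a bid $s$ \emph{near} if $\|s\|\le r$, \emph{far} if $\|s\|\ge4Kd$, and \emph{intermediate} otherwise.
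The \emph{repaired strategy} $P'$ is the distribution of the allocation $X'$ obtained from $X$ in two steps:
\begin{enumerate}
    \item Round near bids to the nearest integer, set intermediate bids to zero, and keep far bids.
    \item Shake the result with step $d$.
\end{enumerate}

\begin{lemma}
\label{lem:repair}
Let $a\ge0$ and $c\ge1$ be integers, and let $P$ be finitely supported on $\X(a+2\delta)$.
Then $P'$ is supported on $\X(a)$, and
\[
    W(P';c^-)\le W(P;c-2\delta)+2/K.
\]
\end{lemma}

\begin{proof}
After the first step, the bids sum to at most $a+2\delta+mr\le a+d$, and every noninteger bid is far.
Lemma~\ref{lem:shake}(i) gives $X'\in\X(a)$.
Every noninteger coordinate of $X'$ satisfies $\|X'_j\|\ge3Kd$.

Fix $y\ge0$ with $\sum_jy_j<c$.
Lower each $y_j$ to the largest possible value of $X'_j$ that does not exceed it, or to zero if there is none.
This leaves $F_{P'}(y)$ unchanged, and now every noninteger coordinate has $\|y_j\|\ge3Kd$.
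Independently of $X$, shake $y$ with step $d$ and then add $r$ to every coordinate.
Call the result $Y$.
By Lemma~\ref{lem:shake}(ii) and \eqref{eq:scales}, $Y$ always lies in $\X(c-d+mr)\subseteq\X(c-2\delta)$.

We claim that for every $j$ and every near or far value $s$ of $X_j$,
\begin{equation}
    \Prob(X'_j\le y_j\mid X_j=s)\le\Prob(s\le Y_j)+\frac1{2K}.
    \label{eq:compare}
\end{equation}
There are three cases.
\begin{itemize}
    \item \emph{The bid $s$ is near.}
    Then $X'_j$ is an integer $\ell$ with $s\le\ell+r$.
    If $\ell\le y_j$, shaking keeps $y_j$ at or above $\ell$, so $Y_j\ge\ell+r\ge s$ with certainty.
    \item \emph{The bid $s$ is far and $y_j$ is an integer.}
    Shaking does not move $s$ onto or across an integer.
    So if $X'_j\le y_j$ is possible, then $s<y_j<Y_j$ with certainty.
    \item \emph{The bid $s$ is far and $y_j$ is not an integer.}
    For $\omega$ uniform on $\Omega$, the left side of \eqref{eq:compare} is $\Prob(s\le y_j-d\omega)$, while $\Prob(s\le Y_j)\ge\Prob(s\le y_j+d\omega)$.
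    The distributions of $\omega$ and $-\omega$ are at total variation distance $1/(2K)$.
\end{itemize}
Average \eqref{eq:compare} over $s$, sum with weights $\hv_j$, and bound the contribution of intermediate bids by \eqref{eq:annulus}.
This gives
\[
    F_{P'}(y)\le\E\,F_P(Y)+\frac1{2K}+\frac1K\le W(P;c-2\delta)+\frac2K.
    \qedhere
\]
\end{proof}

\subsection{Returning to the original budgets}
\label{sec:assembly}

The repair needs budgets that are almost integers.
Dirichlet's approximation theorem provides them, in the following computational form.

\begin{lemma}
\label{lem:dirichlet}
Integers $N_A,N_B$ with $1\le N_A\le2/\delta$, $0\le N_B\le N_A$ and $|N_Ab-N_B|\le\delta$, together with the sign of $N_Ab-N_B$, can be computed in $\softO(K^2)$ real-RAM operations or $\softO(L+K^2)$ bit operations.
\end{lemma}

\begin{proof}
Let $D=2/\delta$ and $b'=\lfloor D^2b\rfloor/D^2$.
Let $N_B/N_A$ be the last convergent of the continued fraction of $b'$ whose denominator is at most $D$.
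Either it equals $b'$, or the next convergent has a denominator $N'>D$, in which case $|N_Ab'-N_B|\le1/N'$~\cite[Chapter~X]{HW08}.
Thus $|N_Ab-N_B|\le1/D+N_A/D^2\le\delta$.
Since $0<b\le1$ and $\delta<1$, this also gives $0\le N_B\le N_A$.
Euclid's algorithm finds the convergents with $O(\log D)=\softO(K)$ divisions of $\softO(K)$-bit integers.
The input $b$ is used only to compute $b'$ and the sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n=1$, bidding the whole budget is a dominant strategy for each player, and we return this pair.
Otherwise, form the reduced game.
We construct feasible strategies $\mu_A,\mu_B$ in it with
\begin{equation}
    U_{\hv}(\mu_A;b)+U_{\hv}(\mu_B;1)\le1+14/K.
    \label{eq:target}
\end{equation}
By Lemma~\ref{lem:merge}, the quantity \eqref{eq:gap} for their lifts is then at most $20/K\le\varepsilon$.

If $b=1$ and some $\hv_j>1/2$, let both players bid everything on battlefield $j$.
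Any other allocation loses that battlefield and earns less than $1/2$, so the left side of \eqref{eq:target} is one.
From now on, assume that $b<1$ or $\max_j\hv_j\le1/2$.

\emph{Construction.}
Apply Lemma~\ref{lem:dirichlet} and multiply all bids and budgets by $N_A$.
If $N_Ab<N_B$, call $A$ the first player and set $(a,c)=(N_A,N_B)$.
Otherwise call $B$ the first player and set $(a,c)=(N_B,N_A)$.
In both cases $c\ge1$, and the scaled budgets $a^*$ of the first player and $c^*$ of the second satisfy
\[
    a\le a^*\le a+\delta,
    \qquad
    c-\delta\le c^*\le c.
\]
Take the grid step $\gamma=\delta/K$.
The numbers $\alpha=(a+2\delta)/\gamma$ and $\beta=(c-\delta)/\gamma$ are integers, at least $K$, and less than $4K/\delta^2=2^\Lambda$.
Apply Lemma~\ref{lem:grid} and multiply the resulting bids by $\gamma$.
Since $m\gamma\le\delta$, we obtain $P$ on $\X(a+2\delta)$ and $Q$ on $\X(c-\delta)$ with
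\[
    W(P;c-2\delta)+W(Q;a+\delta)\le1+12/K.
\]
The first player uses the repaired strategy $P'$, and the second uses $Q$.

\emph{Correctness.}
Both strategies are feasible, because $P'$ spends at most $a\le a^*$ and $Q$ spends at most $c-\delta\le c^*$.
We claim that $U_{\hv}(P';c^*)\le W(P';c^-)$.
If $A$ is the first player, this holds because $c^*<c$.
If $B$ is the first player, then $c^*=c$ and $a\le c$, with $a=c$ only when $b=1$, so Lemma~\ref{lem:ties} applies.
Lemma~\ref{lem:repair} now gives
\[
    U_{\hv}(P';c^*)+U_{\hv}(Q;a^*)
    \le W(P;c-2\delta)+\frac2K+W(Q;a+\delta)
    \le1+\frac{14}K.
\]
Dividing all bids by $N_A$ yields \eqref{eq:target}.

\emph{Cost.}
Finding $K$, the integers $w_i\le nK$ and the groups takes $\softO(n)$ real-RAM operations or $\softO(L)$ bit operations.
Choosing $r$ and performing the first step of the repair involve at most $mK$ distinct bids and $K$ candidates for $r$.
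Once the frequencies of these bids are counted, this takes $\softO(mK^2)$ operations on $\softO(K)$-bit numbers.
Adding the costs in Lemmas~\ref{lem:grid} and~\ref{lem:dirichlet} gives $\softO(n+m^2K^5)$ real-RAM operations, $\softO(L+m^2K^6)$ bit operations and $\softO(L+mK^4)$ working bits.

A player's description stores its at most $K$ bids on each reduced battlefield and a $T\times m$ table of indices into them.
For the first player, the bids are stored after the first step of the repair, with a flag on the noninteger ones.
The description also contains $d$, $N_A$, the groups, and the proportions $v'_i/\hv_j$.
Its length is $\softO(n+mT+mK\Lambda)=\softO(n+mK^3)$.

To sample, choose a row of the table and $\omega\in\Omega$ using $\log_2(2KT)=O(\log K)$ random bits.
Shake the row if the player is the first player, lift it, and divide by $N_A$.
This takes $O(n+\log K)$ operations on numbers of $\softO(K)$ bits.
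All stated bounds follow from $K=O(1/\varepsilon)$ and $m=O(n_*)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For two players with common values, an approximate equilibrium of the continuous Blotto game can be obtained from one grid game whose budgets have $O(\varepsilon^{-1}\log(2/\varepsilon))$ bits, followed by an explicit repair of one strategy.
The grid is exponentially fine only because of the pigeonhole step~\eqref{eq:annulus}.
We do not know whether a repair is possible with $1/\delta$ polynomial in $1/\varepsilon$.
Such a repair would reduce the number of iterations from $\softO(\varepsilon^{-3})$ to $\softO(\varepsilon^{-2})$.

\begin{thebibliography}{Ahm+19}

\bibitem[Ahm+19]{Ahm19}
A.~Ahmadinejad, S.~Dehghani, M.~Hajiaghayi, B.~Lucier, H.~Mahini, and S.~Seddighin.
From duels to battlefields: Computing equilibria of Blotto and other games.
\emph{Mathematics of Operations Research} 44, 2019. arXiv:1603.00119.

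\bibitem[AHK12]{AHK12}
S.~Arora, E.~Hazan, and S.~Kale.
The multiplicative weights update method: A meta-algorithm and applications.
\emph{Theory of Computing} 8:121--164, 2012.

\bibitem[Bea+23]{Bea23}
D.~Beaglehole, M.~Hopkins, D.~Kane, S.~Liu, and S.~Lovett.
Sampling equilibria: Fast no-regret learning in structured games.
\emph{SODA}, 2023. arXiv:2201.10758.

\bibitem[Beh+17]{Beh17}
S.~Behnezhad, S.~Dehghani, M.~Derakhshan, M.~Hajiaghayi, and S.~Seddighin.
Faster and simpler algorithm for optimal strategies of Blotto game.
\emph{AAAI}, 2017. arXiv:1612.04029.

\bibitem[BG26a]{BG26a}
M.~Bichler and A.~Ghosh.
Efficient equilibrium computation in Colonel Blotto games.
arXiv:2611.05221, 2026.

\bibitem[BG26b]{BG26b}
M.~Bichler and A.~Ghosh.
The complexity of discrete Colonel Blotto games.
arXiv:2612.00487, 2026.

\bibitem[Bor21]{Bor21}
\'E.~Borel.
La th\'eorie du jeu et les \'equations int\'egrales \`a noyau sym\'etrique.
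\emph{Comptes Rendus de l'Acad\'emie des Sciences} 173:1304--1308, 1921.

\bibitem[CK17]{CK17}
V.~Cohen-Addad and V.~Kanade.
Online optimization of smoothed piecewise constant functions.
\emph{AISTATS}, 2017. arXiv:1604.01999.

\bibitem[CJN15]{CJN15}
B.~Cox, A.~Juditsky, and A.~Nemirovski.
Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators on domains given by linear minimization oracles.
arXiv:1506.02444, 2015.

\bibitem[GR81]{GR81}
N.~Gaffke and L.~R\"uschendorf.
On a class of extremal problems in statistics.
\emph{Mathematische Operationsforschung und Statistik, Series Optimization} 12:123--135, 1981.

\bibitem[Gog+26]{Gog26}
N.~Gogate, A.~Lu, D.~P. Woodruff, and S.~Zhou.
Online geometric optimization via projection, hierarchical discretization, and convex relaxation.
arXiv:2611.39216, 2026.

\bibitem[GW50]{GW50}
O.~Gross and R.~Wagner.
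A continuous Colonel Blotto game.
RAND Research Memorandum RM-408, 1950.

\bibitem[HW08]{HW08}
G.~H. Hardy and E.~M. Wright.
\emph{An Introduction to the Theory of Numbers}.
Sixth edition, Oxford University Press, 2008.

\bibitem[Har08]{Har08}
S.~Hart.
Discrete Colonel Blotto and General Lotto games.
\emph{International Journal of Game Theory} 36:441--460, 2008.

\bibitem[IK75]{IK75}
O.~H. Ibarra and C.~E. Kim.
Fast approximation algorithms for the knapsack and sum of subset problems.
\emph{Journal of the ACM} 22:463--468, 1975.

\bibitem[JN13]{JN13}
A.~Juditsky and A.~Nemirovski.
Solving variational inequalities with monotone operators on domains given by linear minimization oracles.
arXiv:1312.1073, 2013.

\bibitem[PRG24]{PRG24}
V.~Perchet, P.~Rigollet, and T.~Le~Gouic.
An algorithmic solution to the Blotto game using multimarginal couplings.
\emph{Operations Research} 72, 2024.

\bibitem[Rob06]{Rob06}
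B.~Roberson.
The Colonel Blotto game.
\emph{Economic Theory} 29:1--24, 2006.

\bibitem[SZ79]{SZ79}
P.~Sinha and A.~A. Zoltners.
The multiple-choice knapsack problem.
\emph{Operations Research} 27:503--515, 1979.

\end{thebibliography}

\appendix
\section{Time and space in Lemma~\ref{lem:grid}}
\label{app:cost}

\paragraph{Updating the forecasts.}
Fix a battlefield.
Every dyadic interval that contains a heavy interval is heavy, and fewer than $2K$ intervals of each length are heavy.
The heavy intervals and the cells thus form a binary tree with $O(K\Lambda)$ nodes.
A dyadic interval that is not heavy lies inside a cell, where the gains are constant.
Its splits are unchanged by step~2, and they are already multiples of $1/(4T)$, so step~3 does not change them either.

We therefore store a node only for the intervals that have been heavy at some time; all other splits equal $1/2$.
A node holds two splits and two child pointers, which take $O(\log T)$ bits.
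A top-down pass finds the current heavy intervals, the cells and their masses, and creates any missing nodes.
A bottom-up pass adds up the reweighted masses and computes the new splits.
Both passes take $\softO(K\Lambda)$ operations.
Every mass under $p$ or $q$ is a multiple of $(4T)^{-\Lambda}$, and each $\hv_j$ has $O(\log(nK))$ bits, so all numbers have $\softO(K)$ bits.

\paragraph{Selecting the allocations.}
To find $x$, give the left endpoint $u$ of each cell on battlefield $j$ the integer profit $\lfloor mK\hv_jq_j^-(u)\rfloor$.
A feasible choice of maximum total profit is within $m/(mK)=1/K$ of the optimum in step~1.
On each battlefield, keep only the least bid with each profit.
At most $\sum_j(mK\hv_j+1)=mK+m$ bids remain in all.
A dynamic program over the battlefields computes the least total bid for each total profit in $\{0,\dots,mK\}$, using $O(m^2K^2)$ operations and $O(m^2K)$ table entries.
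We take the largest profit whose least total bid is at most $\alpha$ and trace back its allocation.
The allocation $y$ is found in the same way.

The $T$ iterations thus take $\softO(T(mK\Lambda+m^2K^2))=\softO(m^2K^5)$ operations, which also covers the final sorting.

\paragraph{Counting the stored nodes.}
We show that each battlefield creates only $O(T)$ nodes.
Let $\sigma=p+q$.
Call a dyadic interval with at least two elements \emph{fresh} if it has no node and either it is $I$ or its parent has a node.
Fresh intervals are disjoint, and $\sigma$ is uniform on each of them.
Let $\Phi=\sum_{J\text{ fresh}}\sigma(J)^2$, which is initially $4$.

A node is created when a fresh interval $J$ is found to be heavy.
Its halves have mass $\sigma(J)/2$ each, so $\Phi$ falls by at least $\sigma(J)^2/2>1/(2K^2)$.
After the top-down pass, every fresh interval has $\sigma(J)\le1/K$.
By \eqref{eq:update}, $p^{t+1}\ge(1-3/K)p^t$ pointwise, and likewise for $q$.
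An update therefore moves at most $6/K$ of the mass of $\sigma$, and it raises $\Phi$ by at most
\[
    2\cdot\frac1K\cdot\frac6K+\Bigl(\frac6K\Bigr)^2=\frac{48}{K^2}.
\]
Since $\Phi\ge0$, at most $8K^2+96T=O(T)$ nodes are created.

The trees take $\softO(mT)$ bits, the two lists take $O(mT\Lambda)$ bits, and one iteration needs $\softO(mK^3)$ further bits.
The total is $\softO(mK^4)$.
This completes the proof of Lemma~\ref{lem:grid}.

\end{document}
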